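\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,margin=2.4cm]{geometry}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\vt}{\vartheta}
\newcommand{\ve}{\varepsilon}
\newcommand{\cS}{\mathscr S}
\newcommand{\cT}{\mathscr T}
\newcommand{\uJ}{\underline J}
\newcommand{\uH}{\underline H}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Worst-case tails for a multi-timescale subordinator model,\\ with an application to overdispersed arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For independent subordinators $A(\cdot)$ and $B(\cdot)$ with finite means, the probability that $A(\psi B(\varphi))$ reaches $v>1$ times its mean has two single-timescale approximations, in each of which one process is replaced by its mean. We ask how large the true probability can be when both approximations are at most $p$. For fixed $v$ and $p\le\frac12$, the supremum over all such subordinators and all timescales is shown to be of exact order
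\[p^{\,c(v)}\big(\log(1/p)\big)^{-(1-c(v))/2},\qquad c(v)=1-\max_{1\le x\le v}\frac{(v-x)\log x}{v\log v-v+1}\in\big(0,\tfrac12\big),\]
with (non-explicit) constants that depend on $v$ only. This order is attained by two Poisson processes. The result extends to any fixed number of iterated subordinators, whereas no bound of this kind exists if $A(\cdot)$ may jump downwards. The main tool is a comparison theorem: if a subordinator is no worse than a scaled Poisson process in its mean and in its tail at one level, then up to a constant it is no worse throughout an explicit range of lower levels and later times.
\end{abstract}

\section{Introduction, notation, literature}

Let $A(\cdot)$ and $B(\cdot)$ be independent subordinators (non-decreasing L\'evy processes) with finite, positive means $a:=\EE A(1)$ and $b:=\EE B(1)$. Take $\varphi,\psi>0$, put $n:=\varphi\psi$, and let $v:=u/(ab)>1$. Heemskerk and Mandjes \cite{HM} study the two-timescale probability
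\[\xi:=\PP\big(A(\psi B(\varphi))\ge un\big),\]
and compare it with the single-timescale probabilities
\[p_+:=\PP(A(bn)\ge un),\qquad p_-:=\PP(aB(\varphi)\ge u\varphi).\]
In their setting the processes are fixed and light-tailed ($A(\cdot)$ need not be monotone), and $n\to\infty$. If $\psi$ vanishes polynomially (the fast regime), then $\xi$ is asymptotically $p_+$ times an explicit correction factor. If $\psi$ and $\varphi$ both grow polynomially (the slow regime), the same holds with $p_-$. Unless the timescales are far apart, these factors blow up.

This suggests the following question: {\it if all that is known is that $p_+$ and $p_-$ are small, how large can $\xi$ be?} We determine the worst case up to a constant factor, over all subordinators and all values of $\varphi$ and $\psi$.

\subsubsection*{Joint effect of two timescales}

Put $X_1(t):=B(\varphi t)/(b\varphi)$ and $X_2(t):=A(bnt)/(abn)$. These subordinators have unit mean, and
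\[\xi=\PP\big(X_2(X_1(1))\ge v\big),\qquad p_-=\PP(X_1(1)\ge v),\qquad p_+=\PP(X_2(1)\ge v).\]
So $\xi$ can be much larger than $p_\pm$ because the processes can share the work: the first reaches some $x\in(1,v)$, and the second covers the rest.

Suppose first that both are scaled Poisson processes $N(st)/s$, with $s$ large. The probability of reaching level $y>t$ by time $t$ is then of order $s^{-1/2}\e^{-sJ(t,y)}$, where
\[h(r):=r\log r-r+1,\qquad J(t,y):=t\,h(y/t)=y\log(y/t)-y+t.\]
Hence $\xi=p_\pm^{\,c(v)+o(1)}$, with
\begin{equation}\label{cv}
c(v):=\min_{1\le x\le v}\frac{J(1,x)+J(x,v)}{h(v)}=1-\max_{1\le x\le v}\frac{(v-x)\log x}{h(v)}.
\end{equation}

There is a competing mechanism. Consider a drift plus very rare jumps of size just below $v-1$. This process needs two jumps to reach $v$, but only one to come close to it. At such levels its tail is much heavier than that of the Poisson process with the same tail at $v$. A general subordinator can mix both mechanisms, with arbitrarily many jump sizes, so it is not clear in advance what the worst case is.

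\subsubsection*{Contributions}

We treat any number $k\ge2$ of timescales. Let $\cS$ be the class of subordinators $X(\cdot)$ with $\EE X(1)\le1$. For independent $X_1,\ldots,X_k\in\cS$, put $Z_0:=1$ and $Z_i:=X_i(Z_{i-1})$, and define
\[\Xi_k(p):=\sup\big\{\PP(Z_k\ge v):\ \PP(X_i(1)\ge v)\le p\ \mbox{ for } i=1,\ldots,k\big\}.\]
A {\it path} is a vector $x$ with $1=x_0\le x_1\le\cdots\le x_k=v$. Let
\begin{equation}\label{Ek}
H(x):=\sum_{i=1}^kJ(x_{i-1},x_i),\qquad E_k:=\min_{{\rm paths}\ x}H(x),\qquad c_k:=\frac{E_k}{h(v)},
\end{equation}
so that $c_2=c(v)$. Our main result, Theorem~\ref{THM2}, states that for $0<p\le\frac12$,
\[\Xi_k(p)\asymp p^{\,c_k}\big(\log(1/p)\big)^{-(1-c_k)/2}.\]
Here $\asymp$ means that the ratio lies between two positive constants that depend on $k$ and $v$ only. Iterated Poisson processes are therefore the worst case up to a constant factor, for every $v>1$ and $k\ge2$. No moment beyond the first is assumed, and no lattice or non-lattice condition is needed.

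The proof has two parts. Theorem~\ref{THM1} shows that a Poisson bound on the single probability $\PP(X(1)\ge v)$ implies a Poisson bound on $\PP(X(t)\ge y)$, including the polynomial factor, for an explicit set of `regular' pairs $(t,y)$. At other pairs rare jumps can do better. We then show that what they gain never makes up for the detour needed to pass through such a pair.

We also show that the worst-case exponent for $k=2$ becomes exactly $\frac12$ if one of $p_\pm$ is required to be below a sufficiently high power of $p$ (Proposition~\ref{SEP}), and that monotonicity of $A(\cdot)$ cannot simply be dropped (Section~\ref{NEG}).

\subsubsection*{Notation}

Throughout, $v>1$ is fixed, $L:=\log v$, and $N(\cdot)$ is a unit-rate Poisson process. From now on $n$ is merely an index of sequences. For $s>0$ we write
\[\cS_s:=\big\{X\in\cS:\ \PP(X(1)\ge v)\le s^{-1/2}\e^{-sh(v)}\big\}.\]
This class is closed under deleting or thinning jumps. For $(t,y)$ in $\cT:=\{(t,y):1\le t<y\le v\}$ we define
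\begin{equation}\label{Kj}
\theta:=\log\frac yt,\qquad K:=\frac{h(v)}{J(t,y)},\qquad j:=\Big\lfloor\frac{K\theta}{L}\Big\rfloor+1,\qquad \uJ(t,y):=\frac{h(v)}{\max\{K,j\}}.
\end{equation}
We have $\theta\le L$ and $K\ge1$, in both cases with equality only at $(t,y)=(1,v)$. Also $\uJ\le J$. The pair $(t,y)$ is called {\it regular} if $j<K$, and {\it irregular} otherwise. Regularity means that the open interval $(K\theta/L,K)$ contains an integer. The regular pairs thus form a relatively open subset of $\cT$, on which $\uJ=J$ and $\theta<L$.

\subsubsection*{Literature and motivation}

The model originates in \cite{HLM}, where an overdispersed arrival stream is obtained by resampling the rate of a Poisson process. Exact tail asymptotics were found in \cite{HKM} for special cases, and in \cite{HM} for light-tailed L\'evy processes, by extending the method of Bahadur and Rao \cite{BR}. These results concern a fixed pair of processes. They give no bound that is uniform in the processes, and we are not aware of earlier work on the extremal problem considered here. Distributional properties of composed Poisson and Gamma processes can be found in \cite{BS}. For $k=2$ our extremal law is Neyman's type A distribution \cite{NEY}.

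The closest methods come from the theory of sums of arbitrary independent random variables. Hahn and Klass \cite{HK} separate the large summands from the rest, and apply an exponential bound to the rest. They place the tail of an i.i.d.\ sum between multiples of an explicit quantity and of its square, and show that both extremes occur; our exponent $\frac12$ is a phenomenon of the same kind. Quantiles are identified up to constant factors in \cite{HMS,KN}. We borrow the splitting of the jumps from this line of work. Its estimates do not suffice here, because a constant factor in the level or in the exponent changes the value of $c(v)$. The concentration inequalities for infinitely divisible laws in \cite{HOU,KM} take integrals of the L\'evy measure as input, rather than one tail probability.

Poisson laws are known to be extremal in other tail problems. For bounded summands with given variance this goes back to Bennett \cite{BEN}, whose device of majorizing an integrand by a function tangent to it is used in Section~\ref{COM}. Polynomial `missing factors' in exponential bounds were recovered in \cite{BTK,TAL}. Finally, it is known that the tilted mean of a non-negative infinitely divisible law is log-convex, with the scaled Poisson law as the boundary case; see \cite[Thm.\ 3.22]{MF} for a recent use. This fact underlies Lemma~\ref{SMALL}(i).

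\subsubsection*{Organization}

Section~\ref{ONE} establishes the comparison theorem for one subordinator, and Section~\ref{ITER} derives the worst case for iterated subordinators. Section~\ref{EX} contains examples that mark the limits of the results. Section~\ref{APP} translates them to mixed Poisson arrivals, and Section~\ref{DISC} lists open problems. A uniform Bahadur--Rao estimate is proved in the appendix.

\section{One subordinator}\label{ONE}

In this section we bound $\PP(X(t)\ge y)$ uniformly over $X\in\cS_s$. The argument has the following stages.
\begin{itemize}
\item[$\circ$] Section~\ref{JUMPS} collects separate estimates for small and large jumps.
\item[$\circ$] In Section~\ref{LOG} we turn any way of reaching $y$ by time $t$ into a way of reaching $v$ by time $1$. The large jumps are repeated $j$ times, and the small jumps are tilted further. This gives a bound on the logarithmic scale.
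\item[$\circ$] Section~\ref{STAB} shows that processes that come close to this bound at a regular pair are asymptotically Poisson.
\item[$\circ$] For such processes a change of measure yields the polynomial factor; see Section~\ref{COM}. The result is stated in Section~\ref{RES1}.
\end{itemize}

\subsection{Analysis of small and large jumps}\label{JUMPS}

For $Y\in\cS$ with bounded jumps, let $\Lambda(\vt):=\log\EE\,\e^{\vt Y(1)}$, and define the rate function $I(r):=\sup_{\vt\ge0}(\vt r-\Lambda(\vt))\in[0,\infty]$. The Chernoff bound $\PP(Y(t)\ge tr)\le\e^{-tI(r)}$ holds for all real $r$.

\begin{lemma}\label{SMALL}
Let $Y\in\cS$ have no jumps larger than $\ve$.
\begin{itemize}
\item[(i)] If $1<r\le q$, then $I(q)\le I(r)\,h(q)/h(r)$.
\item[(ii)] If $r\in\mathbb R$, $\delta>0$ and $\delta^2\ge8\ve\max\{r,1\}$, then $\PP(Y(1)\ge r-\delta)\ge\frac12\e^{-I(r)}$.
\end{itemize}
\end{lemma}

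\begin{proof}
If $Y$ is a pure drift, then $I(r)=\infty$ for $r>Y(1)$, and both claims are trivial. Otherwise, with $d$ the drift and $\nu\ne0$ the L\'evy measure,
\[\Lambda'(\vt)=d+\int x\,\e^{\vt x}\,\nu(\dd x).\]
This function is strictly increasing, unbounded and log-convex. Moreover $\Lambda'(0)\le1$ and $\Lambda''\le\ve\Lambda'$.

(i) For $r\ge1$ let $\vt(r)\ge0$ solve $\Lambda'(\vt)=r$, so that $I'(r)=\vt(r)$. By log-convexity, $w\mapsto\vt(\e^w)$ is concave on $[0,\infty)$. As it is also non-negative, $\vt(r)/\log r$ is non-increasing in $r>1$. Since $h'=\log$,
\[I(r)\ge\int_1^r\vt(q)\,\dd q\ge\frac{\vt(r)}{\log r}\,h(r)=\frac{I'(r)}{h'(r)}\,h(r).\]
This says that $(I/h)'\le0$.

(ii) Put $m:=r-\delta/2$. If $m\le\EE Y(1)$, then Chebyshev's inequality gives $\PP(Y(1)<r-\delta)\le4\ve/\delta^2\le\frac12$. Otherwise let $\vt>0$ solve $\Lambda'(\vt)=m$. Under the measure $\QQ$ obtained by tilting with $\vt$, the variable $Y(1)$ has mean $m$ and variance at most $\ve r$. Hence $\QQ(r-\delta\le Y(1)\le r)\ge\frac12$. On this event $\dd\PP/\dd\QQ\ge\e^{\Lambda(\vt)-\vt r}\ge\e^{-I(r)}$.
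\end{proof}

\begin{lemma}\label{LARGE}
Let $W(\cdot)$ be a driftless compound Poisson process all of whose jumps exceed $\ve$. For $t\ge1$, $z\ge0$ and integers $\ell\ge1$,
\[\PP(W(1)\ge\ell z)\ge\Big((\ell t)^{-\lceil z/\ve\rceil}\,\PP(W(t)\ge z)\Big)^{\ell}.\]
\end{lemma}

\begin{proof}
Keep each jump in $[0,t]$ independently with probability $1/(\ell t)$. The sum of the retained jumps is distributed as $W(1/\ell)$. On $\{W(t)\ge z\}$, the first $\lceil z/\ve\rceil$ jumps in $[0,t]$ (or all of them, if there are fewer) already sum to at least $z$. Therefore $\PP(W(1/\ell)\ge z)\ge(\ell t)^{-\lceil z/\ve\rceil}\PP(W(t)\ge z)$. Now split $[0,1]$ into $\ell$ equal intervals.
\end{proof}

The next lemma explains the choice of $j$ in (\ref{Kj}).

\begin{lemma}\label{PHI}
Let $(t,y)\in\cT$. For $r\ge1$, let $\Phi(r)\ge r$ solve $h(\Phi(r))=Kt\,h(r)$. Then
\[\Phi(r)\ge v-\frac{K\theta}{L}\,(y-tr),\qquad 1\le r\le y/t.\]
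\end{lemma}

\begin{proof}
The series $h(\e^w)=\sum_{m\ge2}(m-1)w^m/m!$ has non-negative coefficients. Hence $\log h(r)$ is a convex increasing function of $\log\log r$, for $r>1$. Its values at $r$ and $\Phi(r)$ differ by the constant $\log(Kt)\ge0$. It follows that $\log\log\Phi(r)-\log\log r$ is non-increasing in $r$. As $\Phi(y/t)=v$, we find for $1<r\le y/t$ that
\[\Phi'(r)=Kt\,\frac{\log r}{\log\Phi(r)}\le Kt\,\frac{\theta}{L}.\]
Integrate from $r$ to $y/t$.
\end{proof}

\subsection{Logarithmic bound}\label{LOG}

\begin{proposition}\label{ROUGH}
Let $s_n\to\infty$ and $X_n\in\cS_{s_n}$, and let $(t_n,y_n)\to(t,y)$ in $\cT$. Then
\begin{equation}\label{rough1}
\limsup_{n\to\infty}\frac1{s_n}\log\PP(X_n(t_n)\ge y_n)\le-\uJ(t,y).
\end{equation}
If $(t,y)$ is regular, then for every $\zeta>0$,
\begin{equation}\label{rough2}
\limsup_{n\to\infty}\frac1{s_n}\log\PP\big(X_n(t_n)\ge y_n,\ X_n\mbox{ has a jump larger than $\zeta$ in }[0,t_n]\big)<-J(t,y).
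\end{equation}
\end{proposition}

\begin{proof}
Write $X_n=Y_n+W_n$, where $W_n$ is the sum of the jumps larger than $\ve_n:=s_n^{-1/2}$. The two parts are independent. Let $I_n$ be the rate function of $Y_n$. Fix $\zeta\ge0$, and put
\[P_n:=\PP\big(X_n(t_n)\ge y_n,\ W_n(t_n)\ge\zeta\big),\qquad R:=\liminf_{n\to\infty}\,-\frac1{s_n}\log P_n.\]
We show that $R\ge\uJ(t,y)$, and that $R>J(t,y)$ if $\zeta>0$ and $(t,y)$ is regular. This proves both claims. We may assume that $R$ is finite and, by passing to a subsequence, that it is a limit.

\medskip\noindent{\it Splitting the cost.}
Round $W_n(t_n)$ down to the set $\{\zeta+i/s_n:0\le i\le\lceil s_nv\rceil\}$. By the union bound and the Chernoff bound, this set contains a point $z_n$ such that
\[P_n\le(s_nv+2)\,\PP(W_n(t_n)\ge z_n)\,\e^{-t_nI_n(r_n)},\qquad r_n:=\frac{y_n-z_n-1/s_n}{t_n}.\]
Along a further subsequence,
\[z_n\to z\ge\zeta,\qquad r_n\to r=\frac{y-z}{t},\qquad-\frac1{s_n}\log\PP(W_n(t_n)\ge z_n)\to G,\qquad\frac{I_n(r_n)}{s_n}\to I,\]
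where $G,I\ge0$ and $G+tI\le R$.

Let $\ell\ge0$ be an integer, and let $q_n\to q>v-\ell z$. We have
\[\e^{-s_nh(v)}\ge\PP(X_n(1)\ge v)\ge\PP(W_n(1)\ge\ell z_n)\,\PP(Y_n(1)\ge v-\ell z_n)\]
for large $n$. By Lemma~\ref{LARGE} and $\lceil z_n/\ve_n\rceil=o(s_n)$, the first factor is at least $\e^{-s_n(\ell G+o(1))}$. By Lemma~\ref{SMALL}(ii), the second is eventually at least $\frac12\e^{-I_n(q_n)}$. Therefore
\begin{equation}\label{key}
h(v)\le\ell G+\liminf_{n\to\infty}\frac{I_n(q_n)}{s_n}.
\end{equation}

\medskip\noindent{\it The case $r\le1$.}
Lemma~\ref{PHI} at the point $1$, together with $j>K\theta/L$, gives $j(y-t)>v-1$. Hence
\[jz+r=j(y-t)+jt(1-r)+r>v.\]
We can thus take $\ell=j$ and $q_n=r_n$ in (\ref{key}), which yields $h(v)\le jG+I\le jR$. So $R\ge h(v)/j$. This is at least $\uJ(t,y)$, and it exceeds $J(t,y)$ if $j<K$.

\medskip\noindent{\it The case $r>1$.}
Put $\lambda:=I/h(r)$. By Lemma~\ref{SMALL}(i), $\limsup_nI_n(q)/s_n\le\lambda h(q)$ for every $q>r$. Letting $q$ decrease to $\max\{r,v-\ell z\}$ in (\ref{key}) gives
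\begin{equation}\label{key2}
h(v)\le\ell G+\lambda\,h\big(\max\{r,v-\ell z\}\big).
\end{equation}
The choice $\ell=0$ shows that $\lambda>0$. By Lemma~\ref{PHI}, $\max\{r,v-jz\}\le\Phi(r)$. The choice $\ell=j$ therefore gives
\[h(v)\le jG+\lambda Kt\,h(r)=jG+KtI\le\max\{K,j\}\,R,\]
that is, $R\ge\uJ(t,y)$. Now let $(t,y)$ be regular and $\zeta>0$. Then $r<\Phi(r)$ because $Kt>1$, and $v-jz<\Phi(r)$ because $z>0$. The first inequality in the last display is then strict, so that $R>h(v)/K=J(t,y)$.
\end{proof}

\subsection{Analysis of near-extremal processes}\label{STAB}

Our aim is to sharpen (\ref{rough1}) to a bound of order $s^{-1/2}\e^{-sJ(t,y)}$ at regular pairs. We argue by contradiction. In this subsection and the next, suppose that $s_n\to\infty$, that $X_n\in\cS_{s_n}$, that $(t_n,y_n)\in\cT$ converges to a regular pair $(t,y)$, and that
\begin{equation}\label{contra}
\sqrt{s_n}\,\e^{s_nJ(t_n,y_n)}\,\PP(X_n(t_n)\ge y_n)\to\infty.
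\end{equation}
Put $\theta_n:=\log(y_n/t_n)$, so that $\theta_n\to\theta\in(0,L)$.

By (\ref{rough2}), for each fixed $\zeta>0$ the outcomes with a jump larger than $\zeta$ in $[0,t_n]$ contribute $o(1)$ to the left-hand side of (\ref{contra}). By a diagonal argument, this remains true if $\zeta$ is replaced by a sequence $\zeta_n$ that tends to $0$ slowly enough. Let $Y_n$ be $X_n$ with its jumps larger than $\zeta_n$ deleted. Then $Y_n\in\cS_{s_n}$, and (\ref{contra}) holds with $Y_n$ in place of $X_n$. In particular, $Y_n$ is eventually not a pure drift.

Let $d_n$, $\nu_n$ and $I_n$ be the drift, L\'evy measure and rate function of $Y_n$. Let $\mu_n$ be the image of $d_n\delta_0(\dd x)+x\,\nu_n(\dd x)$ under $x\mapsto s_nx$. This is a measure on $[0,\infty)$ with bounded support and mass at most $1$, and
\begin{equation}\label{Lam}
\Lambda_n(\vt):=\frac1{s_n}\log\EE\,\e^{\vt s_nY_n(1)}=\int F_\vt(x)\,\mu_n(\dd x),\qquad F_\vt(x):=\int_0^\vt\e^{wx}\,\dd w.
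\end{equation}
The process $N(s_nt)/s_n$ corresponds to $\mu_n=\delta_1$.

\begin{lemma}\label{LIMIT}
Under (\ref{contra}), $\mu_n\to\delta_1$ weakly, and $\sup_n\int\e^{\vt x}\mu_n(\dd x)<\infty$ for every $\vt<L$.
\end{lemma}

\begin{proof}
The Chernoff bound and (\ref{contra}) give $\limsup_nI_n(\e^{\theta_n})/s_n\le h(\e^\theta)$. By Lemma~\ref{SMALL}(i),
\[\limsup_{n\to\infty}I_n(q)/s_n\le h(q),\qquad q>\e^\theta.\]
For $q'>v$, Lemma~\ref{SMALL}(ii) and $Y_n\in\cS_{s_n}$ give $\liminf_nI_n(q')/s_n\ge h(v)$. By Lemma~\ref{SMALL}(i) again,
\[\liminf_{n\to\infty}I_n(q)/s_n\ge h(q)\,h(v)/h(q'),\qquad1<q\le v.\]
Letting $q'\downarrow v$, we conclude that $I_n/s_n\to h$ on $(\e^\theta,v)$.

These functions are convex, so their derivatives converge to $\log$ on the same interval. The derivative of $I_n/s_n$ is the inverse of the increasing function $\Lambda_n'$. Hence
\[\int\e^{\vt x}\mu_n(\dd x)=\Lambda_n'(\vt)\to\e^\vt,\qquad\theta<\vt<L.\]
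This gives the moment bound and tightness. By uniform integrability, every weak limit point has transform $\e^\vt$ on $(\theta,L)$, and so equals $\delta_1$.
\end{proof}

\subsection{Change of measure}\label{COM}

We apply Lemma~\ref{BRL} from the appendix twice. First we use its upper bound for $s_nY_n(t_n)$, with tilt $\theta_n$. Since $J(t_n,y_n)=\theta_ny_n-t_n(\e^{\theta_n}-1)$, this gives
\[\sqrt{s_n}\,\e^{s_nJ(t_n,y_n)}\,\PP(Y_n(t_n)\ge y_n)\le C\exp\Big(s_nt_n\big(\Lambda_n(\theta_n)-(\e^{\theta_n}-1)\big)\Big).\]
To contradict (\ref{contra}), it therefore suffices to prove
\begin{equation}\label{goal}
\Lambda_n(\theta_n)\le\e^{\theta_n}-1+O(1/s_n).
\end{equation}

The information available concerns the level $v$, that is, the tilt $L$. Lemma~\ref{LIMIT} gives no control there, so we first thin the larger jumps. Put $\gamma:=(L-\theta)/2$ and $\beta:=F_\theta'(1)/F_L'(1)$, where primes on $F$ refer to $x$. Because $\theta+\gamma/4<L-5\gamma/4$, we can fix $M>1$ such that
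\begin{equation}\label{M}
F_{\theta+\gamma/4}(x)\le\tfrac12\beta\,\e^{-\gamma x}F_{L-\gamma/4}(x),\qquad x>M.
\end{equation}
Let $\pi(x):=1$ for $x\le M$, and $\pi(x):=\e^{-\gamma x}$ for $x>M$. Construct $\tilde Y_n$ from $Y_n$ by keeping each jump of size $x/s_n$ with probability $\pi(x)$. Then $\tilde Y_n\in\cS_{s_n}$, and the counterpart of (\ref{Lam}) is $\tilde\Lambda_n(\vt)=\int F_\vt\,\pi\,\dd\mu_n$.

By Lemma~\ref{LIMIT}, the measures $\pi\,\dd\mu_n$ converge weakly to $\delta_1$, and their exponential moments of any fixed order below $L+\gamma$ are bounded. Thus $\tilde\Lambda_n'(\vt)\to\e^\vt$ for $\vt<L+\gamma$. For large $n$ the equation $\tilde\Lambda_n'(L_n)=v$ therefore has a solution, and $L_n\to L$. The lower bound of Lemma~\ref{BRL} now gives
\[s_n^{-1/2}\e^{-s_nh(v)}\ge\PP(\tilde Y_n(1)\ge v)\ge C^{-1}s_n^{-1/2}\,\e^{s_n(\tilde\Lambda_n(L_n)-L_nv)}.\]
As $h(v)=\sup_\vt(\vt v-(\e^\vt-1))$, we obtain
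\begin{equation}\label{atL}
\tilde\Lambda_n(L_n)\le L_nv-h(v)+O(1/s_n)\le\e^{L_n}-1+O(1/s_n).
\end{equation}

It remains to transfer this bound from $L_n$ to $\theta_n$. For large $n$ we have $\theta_n<L_n$, and the ratio
\[\frac{F_{L_n}'(x)}{F_{\theta_n}'(x)}=1+\frac{\int_{\theta_n}^{L_n}w\,\e^{(w-\theta_n)x}\,\dd w}{\int_0^{\theta_n}w\,\e^{(w-\theta_n)x}\,\dd w}\]
is increasing in $x\in\mathbb R$. Put $\beta_n:=F_{\theta_n}'(1)/F_{L_n}'(1)$, so that $\beta_n\to\beta$. Then $F_{\theta_n}-\beta_nF_{L_n}$ attains its maximum over $\mathbb R$, say $\alpha_n$, at $x=1$. Letting $x\to-\infty$ shows that $\alpha_n\ge0$. Using this for $x\le M$ and (\ref{M}) for $x>M$, we find for large $n$ that
\[F_{\theta_n}(x)\le\alpha_n+\beta_n\,\pi(x)F_{L_n}(x),\qquad x\ge0.\]
Integrate against $\mu_n$, whose mass is at most $1$. By (\ref{atL}) and $F_\vt(1)=\e^\vt-1$,
\[\Lambda_n(\theta_n)\le\alpha_n+\beta_nF_{L_n}(1)+O(1/s_n)=F_{\theta_n}(1)+O(1/s_n).\]
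This is (\ref{goal}). Hence (\ref{contra}) is impossible.

\subsection{Result}\label{RES1}

\begin{theorem}\label{THM1}
Let $v>1$, and let $\mathscr K\subset\cT$ be a compact set of regular pairs. There is a constant $C=C(v,\mathscr K)$ with the following property. If $s\ge1$ and $X(\cdot)$ is a subordinator with
\[\EE X(1)\le1\qquad\mbox{and}\qquad\PP(X(1)\ge v)\le\frac1{\sqrt s}\,\e^{-sh(v)},\]
then
\[\PP(X(t)\ge y)\le\frac C{\sqrt s}\,\e^{-sJ(t,y)}\qquad\mbox{for all }(t,y)\in\mathscr K.\]
\end{theorem}

\begin{proof}
Otherwise (\ref{contra}) holds for some $s_n\ge1$, $X_n\in\cS_{s_n}$ and $(t_n,y_n)\in\mathscr K$. This forces $s_n\to\infty$, and along a subsequence $(t_n,y_n)$ converges in $\mathscr K$. Sections~\ref{STAB} and~\ref{COM} exclude this.
\end{proof}

\section{Iterated subordinators}\label{ITER}

We now fix $k\ge2$. We first show that the weaker bound $\uJ$ at irregular pairs does not affect the minimum in (\ref{Ek}). The upper and lower bounds on $\Xi_k(p)$ then follow by summing over paths.

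\subsection{Analysis of the variational problem}

Regard $H$ as a function of $(x_1,\ldots,x_{k-1})\in(0,\infty)^{k-1}$. Its Hessian is the quadratic form
\[\sum_{i=1}^kx_i\Big(\frac{w_i}{x_i}-\frac{w_{i-1}}{x_{i-1}}\Big)^2,\qquad w_0=w_k=0,\]
which is positive definite. In terms of $\theta_i:=\log(x_i/x_{i-1})$, the first-order conditions read $\theta_i=\e^{\theta_{i+1}}-1$ for $i<k$. Exactly one choice of $\theta_k>0$ makes these numbers add up to $L$, and they are then all positive. So $H$ has a unique minimizer $x^\star$, and $x^\star$ is a strictly increasing path.

A path can be lengthened by repeating a point, so $E_k\le E_2$. Taking $x=\sqrt v$ in (\ref{cv}) gives $E_2\le h(v)-(v-\sqrt v)L/2$. Since $v-1>L\sqrt v$, it follows that
\begin{equation}\label{half}
0<E_k\le E_2<h(v)/2.
\end{equation}
Put $\uJ(t,t):=0$ and $\uH(x):=\sum_{i=1}^k\uJ(x_{i-1},x_i)$. By a {\it step} of a path we mean a pair $(x_{i-1},x_i)$ with $x_{i-1}<x_i$.

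\begin{lemma}\label{VAR}
All steps of $x^\star$ are regular, and $\uH(x)>E_k$ for every path $x\ne x^\star$.
\end{lemma}

\begin{proof}
We have $\uH\le H$, with equality on paths all of whose steps are regular. It thus suffices to show that $\uH(x)>E_k$ for every path $x$ with an irregular step.

If some step has $K\le2$, then $K\theta/L<2$, because $\theta=L$ forces $K=1$. Hence $j\le2$, and $\uH(x)\ge h(v)/2>E_k$ by (\ref{half}). So assume that all steps have $K>2$, and let $(t,y)=(x_{i-1},x_i)$ be an irregular one. With $\rho:=K\theta/L$ and $f:=K-j+1$, we have
\[2\le j-1\le\rho<K\le j,\qquad0<f\le1.\]
In particular $\theta/L\ge(j-1)/j\ge\frac23$. The values of $\theta$ along a path add up to $L$, so no other step is irregular. Therefore
\begin{equation}\label{loss}
H(x)-\uH(x)=J(t,y)\Big(1-\frac Kj\Big)\le\frac{1-f}3\,J(t,y).
\end{equation}
We show that moving $x_i$ to the left lowers $H$ by more than this amount.

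\medskip\noindent{\it Location of the irregular step.}
Let $g(w):=w-1+\e^{-w}$ and $\omega:=v/y$. Then $J(t,y)=y\,g(\theta)$ and $K=\omega\,g(L)/g(\theta)$. The function $g(w)/w$ is increasing, which gives $\omega\le\rho$. The function $g(w)/w^2=\int_0^1(1-q)\e^{-wq}\,\dd q$ is decreasing. So $\omega=1$ would give $K\le(L/\theta)^2=(K/\rho)^2$, and thus $(j-1)^2\le\rho^2\le K\le j$. This is false for $j\ge3$. Hence $\omega>1$, and in particular $i<k$.

We have $\log\omega\le L-\theta$ and $L/\theta=K/\rho$. On $(1,\infty)$ the function $(w-1)/\log w$ increases, while $(1-1/w)/\log w$ decreases. Consequently
\begin{equation}\label{eta}
\eta:=\frac{\omega-1}{\theta}\le\frac{L-\theta}{\theta}\cdot\frac{\rho-1}{\log\rho}=(K-\rho)\,\frac{1-1/\rho}{\log\rho}\le\frac f{2\log2}\le\kappa f,\qquad\kappa:=0.722.
\end{equation}

\medskip\noindent{\it Improving the path.}
For $0\le\delta\le\theta$, replace $x_i$ by $x_i\e^{-\delta}$. The result is again a path. Since $x_{i+1}\le v$, the value of $H$ drops by at least $yD(\delta)$, where
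\[D(\delta):=\theta-\e^{-\delta}(\theta-\delta)-\omega\delta.\]
We have $D(0)=0$, $D'(0)=\theta(1-\eta)$, and $D''(\delta)=-\e^{-\delta}(\theta-\delta+2)\ge-(\theta+2)$. The choice $\delta=\theta(1-\eta)/(\theta+2)$ therefore gives
\[D(\delta)\ge\frac{\theta^2(1-\eta)^2}{2(\theta+2)}.\]
The function $(w+2)g(w)-w^2$ and its derivative vanish at $0$, and its second derivative is $w\e^{-w}<\frac25$. So $(\theta+2)g(\theta)\le\frac65\theta^2$. Furthermore, by (\ref{eta}),
\[(1-\eta)^2\ge\big((1-\kappa)+\kappa(1-f)\big)^2\ge4\kappa(1-\kappa)(1-f).\]
As $4\kappa(1-\kappa)>\frac45$ and $\eta<1$, this gives $(1-\eta)^2>\frac45(1-f)$. Altogether,
\[H(x)-E_k\ge yD(\delta)>\frac5{12}\cdot\frac45\,(1-f)\,y\,g(\theta)=\frac{1-f}3\,J(t,y).\]
Comparison with (\ref{loss}) yields $\uH(x)>E_k$.
\end{proof}

\subsection{Upper bound}

Let $X_1,\ldots,X_k\in\cS_s$ be independent. Divide $[1,v]$ by a grid of mesh $\Delta:=(v-1)/\lceil s\rceil$. Put $\hat Z_0:=1$, and let $\hat Z_i$ be the smallest grid point that is at least
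\[\min\big\{v,\ \max\{\hat Z_{i-1},X_i(\hat Z_{i-1})\}\big\}.\]
The $X_i$ are non-decreasing, so $\hat Z_i\ge\min\{v,Z_i\}$ by induction. On $\{Z_k\ge v\}$ the Markov chain $\hat Z$ thus follows a path on the grid. Its probability of moving from $t$ to $y>t$ is at most
\[q_s(t,y):=\sup_{X\in\cS_s}\PP(X(t)\ge y-\Delta).\]
With $q_s(t,t):=1$, we get
\begin{equation}\label{sum}
\PP(Z_k\ge v)\le\sum_{{\rm grid\ paths}\ x}Q_s(x),\qquad Q_s(x):=\prod_{i=1}^kq_s(x_{i-1},x_i).
\end{equation}

By Lemma~\ref{VAR}, each step of $x^\star$ has a compact neighborhood in $\cT$ that consists of regular pairs. Choose an open neighborhood $U$ of $x^\star$ so small that two things hold for $x\in U$. First, the pairs $(x_{i-1},x_i-\Delta)$ lie in these compact neighborhoods once $s$ is large. Second, $H(x)\ge E_k+c_0|x-x^\star|^2$ for some $c_0>0$. We split the sum (\ref{sum}) accordingly.

\begin{itemize}
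\item[$\circ$] On $U$ we apply Theorem~\ref{THM1}, noting that $sJ(x_{i-1},x_i-\Delta)=sJ(x_{i-1},x_i)+O(1)$. The contribution of these paths is at most
\[Cs^{-k/2}\e^{-sE_k}\sum_x\e^{-c_0s|x-x^\star|^2}\le C's^{-1/2}\e^{-sE_k},\]
because each of the $k-1$ free coordinates contributes a factor $O(\sqrt s)$.

\item[$\circ$] Outside $U$ we claim that
\[\limsup_{s\to\infty}\frac1s\log\max_{x\notin U}Q_s(x)<-E_k.\]
Indeed, take $s_n\to\infty$ and grid paths $x^{(n)}\notin U$ that realize the upper limit. We may assume that they converge to a path $x\ne x^\star$. Apply (\ref{rough1}) to each step of $x$, with processes that attain at least half of the supremum defining $q_{s_n}$, and bound the other factors by $1$. The upper limit is then at most $-\uH(x)$, which is less than $-E_k$ by Lemma~\ref{VAR}. As there are only $O(s^{k-1})$ grid paths, this part of the sum is $o(s^{-1/2}\e^{-sE_k})$.
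\end{itemize}
We conclude that for all large $s$,
\begin{equation}\label{UB}
\Xi_k\big(s^{-1/2}\e^{-sh(v)}\big)\le Cs^{-1/2}\e^{-sE_k}.
\end{equation}

\subsection{Lower bound}

By Stirling's bounds, for $\mu>0$ and integers $m\ge1$,
\begin{equation}\label{stir}
\frac{\e^{-J(\mu,m)}}{\e\sqrt m}\le\PP(N(\mu)=m)\le\frac{\e^{-J(\mu,m)}}{\sqrt m}.
\end{equation}
Comparison with a geometric series gives $\PP(N(\sigma)\ge\sigma v)\le\frac v{v-1}\sigma^{-1/2}\e^{-\sigma h(v)}$. Let $\sigma:=s+s_0$, where $\e^{s_0h(v)}=v/(v-1)$. Then independent copies $X_1,\ldots,X_k$ of $N(\sigma t)/\sigma$ belong to $\cS_s$.

Put $m_0:=\sigma$ and $m_k:=\lceil\sigma v\rceil$. Let $m_1,\ldots,m_{k-1}$ be integers with $|m_i-\sigma x_i^\star|\le\sqrt\sigma$. The function $J$ is homogeneous of degree one, and the gradient of $H$ vanishes at $x^\star$. Hence $\sum_iJ(m_{i-1},m_i)=\sigma E_k+O(1)$. By (\ref{stir}), for large $s$,
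\[\PP(\sigma Z_1=m_1,\ldots,\sigma Z_k=m_k)=\prod_{i=1}^k\PP(N(m_{i-1})=m_i)\ge C^{-1}\sigma^{-k/2}\e^{-\sigma E_k}.\]
There are at least $\sigma^{(k-1)/2}$ such vectors. So, with a new constant, for all large $s$,
\begin{equation}\label{LB}
\Xi_k\big(s^{-1/2}\e^{-sh(v)}\big)\ge C^{-1}s^{-1/2}\e^{-sE_k}.
\end{equation}

\subsection{Result}

\begin{theorem}\label{THM2}
Let $v>1$ and $k\ge2$, and let $c_k\in(0,\frac12)$ be given by (\ref{Ek}). There is a constant $C=C(k,v)$ such that for $0<p\le\frac12$,
\[\frac1C\le\frac{\Xi_k(p)}{p^{\,c_k}\,(\log(1/p))^{-(1-c_k)/2}}\le C.\]
The lower bound is achieved by i.i.d.\ scaled Poisson processes.
\end{theorem}

\begin{proof}
Define $s$ by $p=s^{-1/2}\e^{-sh(v)}$. Then $s^{-1/2}\e^{-sE_k}=p^{\,c_k}s^{-(1-c_k)/2}$, and $s\,h(v)/\log(1/p)\to1$ as $p\downarrow0$. So (\ref{UB}) and (\ref{LB}) prove the claim for $p$ up to some $p_0>0$. For $p_0\le p\le\frac12$, use $0<\Xi_k(p_0)\le\Xi_k(p)\le1$.
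\end{proof}

For $k=2$, the maximum in (\ref{cv}) is attained where $v-x=x\log x$. This gives the answer to the question in the introduction.

\begin{corollary}\label{COR}
Let $A(\cdot)$ and $B(\cdot)$ be independent subordinators with finite positive means $a$ and $b$, let $\varphi,\psi>0$, and let $v=u/(ab)>1$. If $0<p\le\frac12$ and $\max\{p_+,p_-\}\le p$, then
\[\xi\le C(v)\,p^{\,c(v)}\big(\log(1/p)\big)^{-(1-c(v))/2},\qquad c(v)=1-\frac{x(\log x)^2}{v\log v-v+1},\]
where $x>1$ solves $x(1+\log x)=v$. Apart from the value of $C(v)$, the bound cannot be improved.
\end{corollary}

\begin{remark}
From (\ref{cv}), $c(v)\to\frac12$ as $v\downarrow1$. With $x$ as in Corollary~\ref{COR} one has $E_2=v\log(1+\log x)-x+1$, so that $c(v)\sim\log\log v/\log v$ as $v\to\infty$. No positive exponent is therefore valid for all $v$ at once.\hfill$\Diamond$
\end{remark}

\begin{remark}
For $y\ge t$ we have $J(t,y)\ge2(\sqrt y-\sqrt t)^2$, and the ratio of the two sides tends to $1$ as $y/t\downarrow1$. By the Cauchy--Schwarz inequality,
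\[c_k\ge\frac{2(\sqrt v-1)^2}{k\,h(v)}.\]
Spacing the $\sqrt{x_i}$ evenly shows that this is asymptotically exact as $k\to\infty$.\hfill$\Diamond$
\end{remark}

\section{Examples}\label{EX}

The first two examples use the unit-mean subordinator
\[X^{\ve,z}(t):=(1-\ve z)\,t+z\,N(\ve t),\qquad z>0,\quad0<\ve<1/z.\]

\subsection{Rare jumps at an irregular pair}

Theorem~\ref{THM1} does not extend to all of $\cT$. Fix $(t,y)\in\cT$, put $\ell:=\lceil(v-1)/(y-t)\rceil$, and choose $z>y-t$ with $(\ell-1)z<v-1$. Reaching $v$ by time $1$ takes at least $\ell$ jumps, so $\PP(X^{\ve,z}(1)\ge v)\le\ve^\ell$. Thus $X^{\ve,z}\in\cS_s$ if $\ve^\ell=s^{-1/2}\e^{-sh(v)}$. For small $\ve$, one jump suffices to reach $y$ by time $t$. Hence
\[\PP(X^{\ve,z}(t)\ge y)\ge1-\e^{-\ve t}=\e^{-sh(v)/\ell+o(s)}.\]
This exceeds the bound of Theorem~\ref{THM1} by an exponential factor whenever $\ell>K$. That is the case, for instance, at every pair with $1<K<2$.

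\subsection{Fast and slow regimes}

In the fast and slow regimes of \cite{HM}, one of $p_\pm$ is eventually smaller than any fixed power of the other. In the worst case this extra information is of limited use. For $w\ge1$, let $\Xi^{\rm fast}_w(p)$ be the supremum of $\xi$ over all models with the given $v$ that satisfy $p_+\le p$ and $p_-\le p^w$. Define $\Xi_w^{\rm slow}(p)$ with $p_+$ and $p_-$ interchanged.

\begin{proposition}\label{SEP}
There is a $w_0=w_0(v)$ such that for every fixed $w\ge w_0$, as $p\downarrow0$,
\[\Xi^{\rm fast}_w(p)=p^{1/2+o(1)},\qquad\Xi^{\rm slow}_w(p)=p^{1/2+o(1)}.\]
\end{proposition}

\begin{proof}
For any $y\in(1,v)$,
\[\xi\le\PP(X_1(1)\ge y)+\PP(X_2(y)\ge v).\]
In the slow case, (\ref{rough1}) bounds the right-hand side uniformly by
\[p^{\,\uJ(1,y)/h(v)+o(1)}+p^{\,w\uJ(y,v)/h(v)+o(1)}.\]
Choose $y$ such that $(1,y)$ has $K=2$. Then $j\le2$, so $\uJ(1,y)=h(v)/2$. The upper bound follows as soon as $w\uJ(y,v)\ge h(v)/2$. In the fast case, choose $y$ such that $(y,v)$ has $K=2$, and argue in the same way.

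For the lower bounds, put $z:=v-1$, $\ve:=\sqrt p$ and $\sigma:=w\log(1/p)/h(v)$. The process $X^{\ve,z}$ needs two jumps to reach $v$ by time $1$, so it does so with probability at most $p$. By the Chernoff bound, $N(\sigma t)/\sigma$ does so with probability at most $p^w$. Using $X^{\ve,z}$ first as the inner and then as the outer process, we get
\begin{align*}
\Xi_w^{\rm slow}(p)&\ge(1-\e^{-\ve})\,\PP\big(N(\sigma(v-\ve z))\ge\sigma v\big),\\
\Xi_w^{\rm fast}(p)&\ge(1-\e^{-\ve})\,\PP\big((1-\ve z)N(\sigma)\ge\sigma\big).
\end{align*}
Since $\sigma\to\infty$ and $\ve\sqrt\sigma\to0$, both probabilities tend to $\frac12$ by the central limit theorem.
\end{proof}

\subsection{$A(\cdot)$ has negative jumps}\label{NEG}

Let $X_1(t):=N(\sigma t)/\sigma$. With $N'(\cdot)$ an independent unit-rate Poisson process and $0<\delta<v-1$, let
\[X_2(t):=(v-\delta)\,t-\frac{v-\delta-1}{\delta}\,N'(\delta t).\]
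This L\'evy process has unit mean and all exponential moments, and $p_+=0$. For fixed $\sigma$ we have $\liminf_{\delta\downarrow0}\xi\ge\PP(N(\sigma)>\sigma)$. As $\sigma\to\infty$ this lower bound tends to $\frac12$, while $p_-\to0$. For general L\'evy processes $A(\cdot)$, small values of $p_+$ and $p_-$ therefore do not imply that $\xi$ is small.

\section{Application to overdispersed customer streams}\label{APP}

In the resampling model of \cite{HLM}, the number of arrivals in a given period is Poisson with a random parameter $T$, the sum of the sampled rates. Assume that the rates are infinitely divisible with finite mean; this covers Gamma, inverse Gaussian and lognormal rates. A planner reserves capacity $v\,\EE T$, and can make two simple checks:
\begin{itemize}
\item[$\circ$] disregard the overdispersion, which gives $p_+=\PP(N(\EE T)\ge v\,\EE T)$;
\item[$\circ$] disregard the Poisson noise, which gives $p_-=\PP(T\ge v\,\EE T)$.
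\end{itemize}
Corollary~\ref{COR} states what these checks guarantee about the true probability $\xi=\PP(N(T)\ge v\,\EE T)$. The extremal example, in which $T$ is Poisson, is itself of this form. So the bound remains sharp within the class of mixed Poisson streams.

For small $\ve$, the largest common threshold for the two checks that ensures $\xi\le\ve$ in every such model is thus of order
\[\ve^{1/c(v)}\big(\log(1/\ve)\big)^{(1-c(v))/(2c(v))}.\]
Table~\ref{TAB} lists some values of the exponent. At moderate safety margins the target probability has to be slightly more than squared. Squaring alone does not suffice as $\ve\downarrow0$, since $c(v)<\frac12$.

\begin{table}[h]
\centering
\begin{tabular}{||c|cccc||}\hline
$v$&$1.5$&$2$&$10$&$100$\\\hline
$c(v)$&$0.483$&$0.471$&$0.406$&$0.332$\\
$1/c(v)$&$2.07$&$2.12$&$2.46$&$3.01$\\\hline
\end{tabular}
\caption{The worst-case exponent for two timescales (rounded).}\label{TAB}
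\end{table}

\section{Discussion and concluding remarks}\label{DISC}

For iterated subordinators, the single-timescale tails control the multi-timescale tail, and iterated Poisson processes are the worst case up to a constant factor. This holds although an individual Poisson process is not the worst case at all levels.

\subsection*{Follow-up research}
\begin{itemize}
\item[$\circ$] The constants in Theorems~\ref{THM1} and~\ref{THM2} come from compactness arguments. Explicit values would be needed for a numerical guarantee in Section~\ref{APP}.
\item[$\circ$] Under the constraints $p_+\le p$ and $p_-\le p^w$, the worst-case exponent is $c(v)$ for $w=1$ and $\frac12$ for large $w$. We have not determined it in between.
\item[$\circ$] Non-monotone outer processes without negative jumps, such as Brownian motion with drift, are covered neither by Corollary~\ref{COR} nor by the counterexample of Section~\ref{NEG}.
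\end{itemize}

\appendix

\section{A uniform Bahadur--Rao estimate}

The following lemma is the classical argument of \cite{BR}, in a form that allows the law to vary with $n$. The function $F_\vt$ is defined in (\ref{Lam}).

\begin{lemma}\label{BRL}
Let $\mu_n$ be finite measures on $[0,\infty)$ that converge weakly to $\delta_1$, with $\sup_n\int\e^{\bar\vt x}\mu_n(\dd x)<\infty$. Put $\Lambda_n(\vt):=\int F_\vt\,\dd\mu_n$. Let $\tau_n\to\infty$ and $\vt_n\to\vt\in(0,\bar\vt)$, and let $S_n$ be infinitely divisible with log-moment generating function $\tau_n\Lambda_n$. Then there is a constant $C$ such that, for all large $n$ and all $y\in\mathbb R$,
\[\PP(S_n\ge y)\le C\,\tau_n^{-1/2}\,\e^{\tau_n\Lambda_n(\vt_n)-\vt_ny}.\]
For $y=m_n:=\tau_n\Lambda_n'(\vt_n)$, the reverse inequality holds with $1/C$ in place of $C$.
\end{lemma}

\begin{proof}
Let $\QQ_n$ be the measure obtained by tilting $S_n$ with $\vt_n$. Then
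\[\PP(S_n\ge y)=\e^{\tau_n\Lambda_n(\vt_n)-\vt_ny}\;\EE_{\QQ_n}\big(\e^{-\vt_n(S_n-y)}1\{S_n\ge y\}\big).\]
Under $\QQ_n$, the variable $S_n$ is infinitely divisible with mean $m_n$. Its $\ell$-th cumulant is $\tau_n\int x^{\ell-1}\e^{\vt_nx}\mu_n(\dd x)$, which is asymptotic to $\tau_n\e^\vt$. So $S_n$ is distributed as a sum of $\lceil\tau_n\rceil$ i.i.d.\ terms whose variances tend to $\e^\vt$ and whose fourth central moments are bounded. By the Berry--Ess\'een theorem \cite[Section XVI.5]{FEL}, its distribution function is uniformly within $O(\tau_n^{-1/2})$ of the Normal one with the same mean and variance.

This has two consequences. First, every interval of length $1$ has $\QQ_n$-probability $O(\tau_n^{-1/2})$, uniformly in its position. Summing over the intervals $[y+i,y+i+1)$ for $i\ge0$ gives the upper bound. Second, if the constant $M$ is large enough, then $\QQ_n(m_n\le S_n\le m_n+M)\ge\tau_n^{-1/2}$ for large $n$. For $y=m_n$ the expectation above is then at least $\e^{-\vt_nM}\tau_n^{-1/2}$.
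\end{proof}

\begin{thebibliography}{99}

\bibitem{BR} R.R. Bahadur and R. Ranga Rao (1960). On deviations of the sample mean. {\it Ann. Math. Statist.} 31, 1015--1027.

\bibitem{BEN} G. Bennett (1962). Probability inequalities for the sum of independent random variables. {\it J. Amer. Statist. Assoc.} 57, 33--45.

\bibitem{BTK} V. Bentkus (2004). On Hoeffding's inequalities. {\it Ann. Probab.} 32, 1650--1673.

\bibitem{BS} K. Buchak and L. Sakhno (2017). Compositions of Poisson and Gamma processes. arXiv:1707.00523.

\bibitem{FEL} W. Feller (1971). {\it An Introduction to Probability Theory and Its Applications}, Vol.\ II, 2nd ed. Wiley, New York.

\bibitem{HK} M.G. Hahn and M.J. Klass (1997). Approximation of partial sums of arbitrary i.i.d.\ random variables and the precision of the usual exponential upper bound. {\it Ann. Probab.} 25, 1451--1470.

\bibitem{HKM} M. Heemskerk, J. Kuhn and M. Mandjes (2017). Rare-event analysis of mixed Poisson random variables, and applications in staffing. arXiv:1703.01797.

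\bibitem{HLM} M. Heemskerk, J. van Leeuwaarden and M. Mandjes (2017). Scaling limits for infinite-server systems in a random environment. {\it Stochastic Systems} 7, 1--31.

\bibitem{HM} M. Heemskerk and M. Mandjes (2018). Exact asymptotics for a multi-timescale model, with applications in modeling overdispersed customer streams. arXiv:1801.02999.

\bibitem{HMS} P. Hitczenko and S. Montgomery-Smith (2001). Measuring the magnitude of sums of independent random variables. {\it Ann. Probab.} 29, 447--466.

\bibitem{HOU} C. Houdr\'e (2002). Remarks on deviation inequalities for functions of infinitely divisible random vectors. {\it Ann. Probab.} 30, 1223--1237.

\bibitem{KN} M.J. Klass and K. Nowicki (2007). Uniformly accurate quantile bounds via the truncated moment generating function: the symmetric case. {\it Electron. J. Probab.} 12, 1276--1298.

\bibitem{KM} I. Kontoyiannis and M. Madiman (2005). Measure concentration for compound Poisson distributions. arXiv:math/0506435.

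\bibitem{MF} N. Mohammed and E. Furman (2026). A tale of two allocations: risk capital contributions versus risk contributions in the tail. arXiv:2609.36177.

\bibitem{NEY} J. Neyman (1939). On a new class of `contagious' distributions, applicable in entomology and bacteriology. {\it Ann. Math. Statist.} 10, 35--57.

\bibitem{TAL} M. Talagrand (1995). The missing factor in Hoeffding's inequalities. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 31, 689--702.

\end{thebibliography}

\end{document}
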